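# Delayed Information and the Exact Optimality Gap of Constant Orders in Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential rate at which constant orders become optimal as the lead time $L$ grows, in the lost-sales and dual-sourcing inventory models. For lost sales, Xin and Goldberg bounded the optimality gap by $O(\gamma^L)$, where $\gamma$ is a Chernoff constant, and conjectured that this rate is exact under mild assumptions. For dual sourcing, they proved an inverse-polynomial bound and left exponential decay open. We read the lead time, which is an action delay, as an observation delay. The gap then measures the value of old observations of a one-dimensional Markov chain. For every demand with a regular density, we show in both models that the gap is $\kappa^{L+o(L)}$ for an explicit $\kappa\in[\gamma^2,\gamma)$. The conjecture therefore fails for all these demands. For a class that includes exponential demand, the gap has exact order $L^{-3}\gamma^{2L}$. Finally, we prove an explicit exponential bound for dual sourcing that requires only a finite mean.

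**Keywords:** Inventory Control, Lead Times, Delays, Lost Sales, Dual Sourcing

## 1 Introduction

Lead times make inventory control hard. When unmet demand is lost, or when a slow supplier is backed up by a fast one, the dynamic program must track every outstanding order. Yet ordering the same amount from the slow supplier in every period is asymptotically optimal as $L\to\infty$ (Goldberg et al., 2016; Xin and Goldberg, 2018). The speed of this convergence tells us when feedback stops being useful. Two questions about it were left open. Is the exponential bound of Xin and Goldberg (2016) for lost sales tight? Is the convergence exponential for dual sourcing?

We answer both, starting from the idea of Sintes, Bušić and Zhu (2026). If actions are indexed by the time at which they take effect, each controller's action delay becomes an observation delay of the same length. Here this replaces a family of systems of growing dimension by a single one-dimensional system, in which $L$ only restricts what one controller knows. That controller can profit only by forecasting the marginal cost of an order. Deviations from the constant order carry a quadratic penalty, so the profit is governed by the *square* of the forecast. This gives the exact exponent (Theorem 1), which is strictly better than the conjectured one, and in one of two regimes the exact order (Theorem 2). Dropping the penalty gives an exponential bound for dual sourcing with arbitrary demand (Theorem 3).

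Sections 2 and 3 review earlier work and the models. Section 4 derives the exact rate, and Section 5 treats arbitrary demand.

## 2 Related Work

The lost-sales model goes back to Karlin and Scarf (1958). Goldberg et al. (2016) proved that constant orders are asymptotically optimal. Xin and Goldberg (2016) obtained the bound $O(\gamma^L)$, and in their conclusion conjectured that $\gamma$ is the true rate under mild assumptions.

For dual sourcing, the corresponding rule is the tailored base-surge policy of Allon and Van Mieghem (2010), analyzed by Janakiraman, Seshadri and Sheopuri (2015). Xin and Goldberg (2018) proved its asymptotic optimality with an inverse-polynomial bound, and raised the question of exponential decay. Sheopuri, Janakiraman and Seshadri (2010) observed that dual sourcing generalizes lost sales, which underlies our joint treatment. We know of no earlier matching bounds for either gap. These inventory results are quoted from memory, and no proof below depends on them.

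Katsikopoulos and Engelbrecht (2003) related action and observation delays for one agent. Sintes et al. (2026) proved the equivalence for whole trajectories and several agents with different delays, which is the form we use. Its instance here is elementary, and we prove it directly. The independence of outstanding orders from later demands is also central to Xin and Goldberg, who exploit it through Jensen's inequality. Our cost identity instead uses convex duality for information constraints, in the spirit of Rockafellar and Wets (1976). The principle that weak information has only second-order value is familiar from Radner and Stiglitz (1984).

## 3 Background

### 3.1 Inventory Models with Lead Times

Demands $D_1,D_2,\dots$ are i.i.d. copies of a nonnegative, non-constant variable $D$ with mean $\mu<\infty$. Orders are nonnegative real numbers. They are placed at the start of a period, as possibly randomized functions of earlier demands. The initial stock and outstanding orders are fixed, and $h,b,c>0$.

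- **Lost sales (LS).** An order placed in period $t$ arrives at the start of period $t+L$. Each unit of unmet demand is lost and costs $c$. Each unit left at the end of a period costs $h$.
- **Dual sourcing (DS).** Regular orders take $L$ periods, and their unit cost is normalized to zero. Express orders take a fixed number $L_0<L$ of periods and cost $c$ per unit. Unmet demand is backlogged at cost $b$ per unit and period, and stock costs $h$.

The cost $J$ of a policy is the limit superior of its expected average cost per period.

### 3.2 Constant-Order Policies

In LS, a constant-order policy orders $r\in[0,\mu)$ in every period. In DS, a tailored base-surge policy orders $r$ from the regular supplier and uses express orders to bring the *expedited position* up to a level $s$. This position is the net stock plus everything due within $L_0$ periods. In LS we set $s=0$.

The *optimality gap* is the cost of the best such policy minus the infimum of $J$ over all policies.

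## 4 The Optimality Gap as the Value of Delayed Information

### 4.1 From Lead Time to Observation Delay

Extend the demands to times $t\le0$ by independent copies. Let $\mathcal F_t$ contain the demands up to time $t$ and everything known when the orders of period $t+1$ are placed. Our lower bounds on cost hold for every filtration to which the demands are adapted and for which the demands after time $t$ are independent of $\mathcal F_t$.

Define a delay $n$ and a convex function $G$ as follows.

- In LS, $n=L+1$. Set $G(y)=hy$ for $y\ge0$ and $G(y)=\infty$ for $y<0$.
- In DS, $n=L-L_0$. Set $G(y)=\mathbb E[h(y-\hat D)^++b(\hat D-y)^+]$, where $\hat D$ is a sum of $L_0+1$ independent demands.

**Lemma 1 (Effective-Time Form).** Up to finitely many initial periods, each model is the problem of minimizing
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[G(y_t)+ce_t],\qquad y_t=y_{t-1}+q_t+e_t-D_t,$$
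where $q_t\ge0$ is $\mathcal F_{t-n}$-measurable and $e_t\ge0$ is $\mathcal F_t$-measurable. In LS there is the further constraint $e_t=(D_t-y_{t-1}-q_t)^+$.

*Proof.* In LS, let $q_t$ be the order arriving in period $t$, $e_t$ the lost demand, and $y_t$ the leftover stock. The order $q_t$ was placed in period $t-L$, with information $\mathcal F_{t-L-1}$.

In DS, let $y_t$ be the expedited position after ordering in period $t+1$, and $e_t$ the express order of that period. Let $q_t$ be the regular order that has just entered the position. It was placed in period $t+1-n$, with information $\mathcal F_{t-n}$. The net stock at the end of period $t+1+L_0$ is $y_t-D_{t+1}-\dots-D_{t+1+L_0}$, with conditional expected cost $G(y_t)$. Both relabelings are reversible. ∎

Thus two controllers, with observation delays $n$ and $0$, act on a system whose dynamics and costs do not depend on $n$.

### 4.2 Definitions and Notation

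We write $K$ and $\nu$ for large and small positive constants. They may depend on the model parameters and on a chosen $\theta$, but not on $n$, the state or the policy. A constant $K$ may change from line to line.

**Definition 1 (Reference Chain).** For $r<\mu$, let
$$W_t=\max_{k\ge0}\sum_{i=t-k+1}^t(r-D_i),\qquad e_t^*=(D_t-W_{t-1}-r)^+ .$$
Then $W_t=(W_{t-1}+r-D_t)^+=W_{t-1}+r+e_t^*-D_t$ is a stationary Markov chain. Let $P$ be its kernel and $\pi$ its law, and write $\pi f=\int f\,d\pi$. Its *age* is $A_t=\min\{k\ge0:W_{t-k}=0\}$.

**Definition 2 (Rates).** Let
$$\varphi(\theta)=\mathbb E e^{\theta(r-D)},\qquad \psi=\ln\varphi,\qquad \gamma=\inf_{\theta\ge0}\varphi(\theta)<1 .$$
If $r>\operatorname{ess\,inf}D$, the strictly convex function $\psi$ has a minimizer $\theta_0>0$ and a zero $\theta_1>\theta_0$. In that case set
$$\kappa=\varphi\big(\min\{\theta_0,\theta_1/2\}\big)^2 .$$

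If $A_t=k\ge1$, the last $k$ increments sum to $W_t>0$. Chernoff's bound therefore gives
$$\Pr(A_t\ge j)\le\frac{\gamma^j}{1-\gamma}. \tag{1}$$
In particular $W_t\le rA_t$ has all moments. Stationarity gives $\mathbb Ee_t^*=\mu-r$, so $\pi\{0\}>0$.

Under the policy $(s,r)$, the position $y_t$ eventually coincides with $s+W_t$. The cost of this policy is
$$C(s,r)=\mathbb E\,G(s+W_0)+c(\mu-r).$$
We put $C^*=\inf C$ and $\mathrm{Gap}_n=C^*-\inf J$.

Let $X_k=\sum_{i=1}^k(r-D_i)$ and $\tau_x=\min\{k\ge0:x+X_k\le0\}$. The chain started at $x\ge0$ is
$$W_k^x=\max\{x+X_k,\,W_k^0\}. \tag{2}$$
It equals $x+X_k$ before time $\tau_x$, and $W_k^0$ from then on. In particular $P$ preserves monotonicity.

*Tilting by $\theta$* means reweighting the law of each increment by $e^{\theta(r-D)}/\varphi(\theta)$. Suppose $r>\operatorname{ess\,inf}D$. After tilting by $\theta_1$, the walk exceeds any level $x\ge0$ almost surely, with overshoot at most $r$. Hence
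$$e^{-\theta_1(x+r)}\le\pi(x,\infty)\le e^{-\theta_1x}. \tag{3}$$

Put $v_k(x)=\mathbb E[1+x+X_k;\ \tau_x>k]$. For each $\theta>0$ we have $1+z\le Ke^{\theta z}$ on $z\ge0$. This gives
$$v_k(x)\le Ke^{\theta x}\varphi(\theta)^k,\qquad \pi v_k\le K\gamma^k, \tag{4}$$
where the second bound uses $\theta=\theta_0$ and (3). If $|f(z)|\le K(1+z)$, then (2) gives $|P^kf(x)-P^kf(0)|\le Kv_k(x)$. Integrating this against $\pi$ and using the triangle inequality,
$$|P^kf(x)-\pi f|\le K\big(v_k(x)+\pi v_k\big). \tag{5}$$

### 4.3 The Marginal Cost and Its Forecast

**Lemma 2 (First-Order Conditions).** The function $C$ attains its minimum. Suppose that $D$ has a density, and let $(s,r)$ be a minimizer. In DS put $a(x)=G'(s+x)$. In LS put $a(x)=h$ for $x>0$ and $a(0)=-h\,\pi(0,\infty)/\pi\{0\}$. Then $r>\operatorname{ess\,inf}D$, and
$$\pi a=0,\qquad \mathbb E[a(W_0)A_0]=c .$$

*Proof.* The variable $W_0$ has the law of $\max_kX_k$. Applying the strong Markov property when the walk first reaches $[z,\infty)$ gives
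$$\Pr(z\le W_0\le z+M)\le\Pr(W_0\le M)\qquad(z\in\mathbb R,\ M>0). \tag{6}$$
As $r\uparrow\mu$, the right side tends to zero, because a nondegenerate centered walk is unbounded above. Since $G$ grows at least linearly in both directions, $C(s,r)\to\infty$ uniformly in $s$. For $r$ bounded away from $\mu$, also $C\to\infty$ as $|s|\to\infty$. By continuity the minimum is attained.

If $D$ has a density, the maximum defining $W_0$ is almost surely attained only at $k=A_0$. Thus $\partial W_0/\partial r=A_0$. The difference quotients are dominated by the age at a slightly larger rate, which is integrable by (1). Hence
$$\partial_rC=\mathbb E[a(W_0)A_0]-c .$$
This equals $-c$ when $r\le\operatorname{ess\,inf}D$. So a minimizer has $r>\operatorname{ess\,inf}D$ and $\partial_rC=0$. Finally, $\pi a=\partial_sC=0$ in DS, and $\pi a=0$ by definition in LS. ∎

For the rest of Section 4, $D$ has a density and $(s,r)$ is a fixed minimizer. The function $a$ is bounded and nondecreasing, with $a(0)\le0$ and $a(\infty)=h$. The number $a(x)$ is a subgradient of $G$ at $s+x$.

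**Definition 3 (Marginal Cost and Forecast).** For $0<\beta\le1$, let
$$m_\beta(x)=\sum_{k\ge0}\beta^k\big(P^ka(x)-P^ka(0)\big),\qquad g_{n,\beta}=P^nm_\beta-c .$$
We write $m=m_1$ and $g_n=g_{n,1}$.

Informally, one more unit delivered at time $t$ adds $m(W_t)$ to the holding and backlog costs, and eventually saves $c$. The delayed controller's forecast of this net cost is $g_n(W_{t-n})$. The discount $\beta$ serves only to handle policies with heavy-tailed orders.

**Lemma 3 (Properties of the Marginal Cost).**

1. The functions $m_\beta$ and $m-m_\beta$ are nondecreasing and vanish at $0$. Moreover $a(x)-a(0)\le m_\beta(x)\le m(x)\le K(1+x)$.
2. For $\beta<1$, the function $m_\beta$ is bounded and $m_\beta-\beta Pm_\beta=a+\eta_\beta$ for a constant $\eta_\beta$. As $\beta\uparrow1$, we have $\eta_\beta\to0$ and $m_\beta\uparrow m$.
3. We have $m-Pm=a$ and $\pi m=c$. Hence $g_n$ is nondecreasing and $\pi g_n=0$.

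*Proof.* Each term $P^ka(x)-P^ka(0)$ is nondecreasing and vanishes at $0$. By (2) it is at most $K\Pr(\tau_x>k)\le K\min\{1,e^{\theta_0x}\gamma^k\}$. Summing over $k$ gives the upper bound in item 1, and the lower bound is the term $k=0$.

By (5), $P^ka\to\pi a=0$ pointwise. Telescoping gives $m-Pm=a$, and gives item 2 with $\eta_\beta=-(1-\beta)\sum_k\beta^kP^ka(0)$.

Now iterate $m=a+Pm$ until the chain hits $0$. The remainder after $k$ steps is at most $Kv_k(x)\to0$, so $m(x)=\mathbb E\sum_{k<\tau_x}a(W_k^x)$. By stationarity and Lemma 2,
$$\pi m=\sum_{k\ge0}\mathbb E[a(W_k);\,W_0,\dots,W_k>0]=\mathbb E[a(W_0)A_0]=c .\qquad∎$$

Inequality (5) with $f=m$ bounds $|g_n|$ from above. We also need a bound from below.

**Lemma 4 (Size of the Forecast).** There are $x_0,\nu>0$ such that, for all $x\ge0$ and $n\ge1$,
$$g_n(x)-g_n(0)\ge\frac{\nu}{n}\Pr(x_0-x\le X_n\le0). \tag{7}$$
Moreover, fix $0<\theta<\theta_0$ and put
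$$\alpha=-\psi'(\theta)>0,\qquad \lambda=\varphi(\theta)e^{\theta\alpha},\qquad x_n=\alpha n+2n^{2/3}\quad(n\ge1).$$
Then $\gamma<\lambda<1$, and $g_n(x_n)\ge\lambda^ne^{-o(n)}$ for large $n$.

*Proof.* Choose $x_0$ with $a(x_0)>a(0)$, so that $m(x_0)>0$. By (2),
$$g_n(x)-g_n(0)=\mathbb E[m(W_n^x)-m(W_n^0)]\ge m(x_0)\Pr(W_n^0=0,\ x+X_n\ge x_0).$$
The event $W_n^0=0$ says that every suffix of the $n$ increments has a nonpositive sum. If $X_n\le0$, some cyclic rotation has this property: put last an increment at which $X_1,\dots,X_n$ attains its minimum. Rotations preserve $X_n$ and the joint law of the increments. This proves (7).

We have $\lambda>\varphi(\theta)>\gamma$, and $\ln\lambda=\psi(\theta)-\theta\psi'(\theta)<0$ by strict convexity. After tilting by $\theta$, the increments have mean $-\alpha$ and finite variance. The event $|X_n+\alpha n|\le n^{2/3}$ then has probability tending to one, so its original probability is at least $\lambda^ne^{-o(n)}$. For large $n$ it implies $x_0-x_n\le X_n\le0$. Apply (7), and note that $|g_n(0)|\le K\gamma^n$ by (4) and (5). ∎

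### 4.4 Gain and Penalty of a Deviation

Run an arbitrary policy and the reference chain on the same demands. Put
$$u_t=q_t-r,\qquad \Delta_t=y_t-s-W_t,$$
$$B_t=G(y_t)-G(s+W_t)-a(W_t)\Delta_t,\qquad R_t=B_t+m_\beta(W_t)e_t .$$
Both $B_t$ and $R_t$ are nonnegative, and
$$\Delta_t-\Delta_{t-1}=u_t+e_t-e_t^* . \tag{8}$$
For a process $Z$, write $\langle Z_t\rangle=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb EZ_t$. The Abelian theorem gives $\limsup_{\beta\uparrow1}\langle G(y_t)+ce_t\rangle\le J$.

**Lemma 5 (Cost Identity).** If $J<\infty$ and $\mathbb E\Delta_0^2<\infty$, then as $\beta\uparrow1$,
$$\langle G(y_t)+ce_t\rangle-C^*=\big\langle g_{n,\beta}(W_{t-n})\,u_t+R_t\big\rangle+o(1).$$
Moreover $\langle q_t\rangle\le\mu+o(1)$.

The condition on $\Delta_0$ holds for every fixed initial state.

*Proof.* Since $G$ grows at least linearly, $\langle|\Delta_t|\rangle$ stays bounded as $\beta\uparrow1$. By (8), all series below converge absolutely. Also
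$$\langle\Delta_t-\Delta_{t-1}\rangle=(1-\beta)\big(\langle\Delta_t\rangle-\mathbb E\Delta_0\big)=o(1).$$
With (8), this gives $\langle q_t+e_t\rangle=\mu+o(1)$, and therefore
$$\langle G(y_t)+ce_t\rangle-C^*=\langle B_t+a(W_t)\Delta_t-cu_t\rangle+o(1).$$

The variable $\Delta_t$ is $\mathcal F_t$-measurable. By item 2 of Lemma 3 and summation by parts,
$$\begin{aligned}\langle a(W_t)\Delta_t\rangle&=\big\langle\big(m_\beta(W_t)-\beta m_\beta(W_{t+1})\big)\Delta_t\big\rangle+o(1)\\&=\langle m_\beta(W_t)(\Delta_t-\Delta_{t-1})\rangle+(1-\beta)\mathbb E[m_\beta(W_1)\Delta_0]+o(1)\\&=\langle m_\beta(W_t)(u_t+e_t)\rangle+o(1).\end{aligned}$$
The last step uses (8) and the fact that $e_t^*>0$ forces $W_t=0$.

Finally, $u_t$ is $\mathcal F_{t-n}$-measurable, so
$$\mathbb E[(m_\beta(W_t)-c)u_t]=\mathbb E[g_{n,\beta}(W_{t-n})u_t].\qquad∎$$

The lead time enters only in the last line, as a conditional expectation. We next show that the penalty $R_t$ is quadratic in small deviations.

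**Assumption 1 (Regular Demand).** The demand has a bounded density that is positive and continuous on an open interval, possibly unbounded, and zero outside it.

This covers uniform, exponential, lognormal and truncated normal demand. It also covers gamma demand with shape at least one and Pareto demand with finite mean. Let $\ell(u)=\min\{u^2,|u|\}$.

**Lemma 6 (Quadratic Penalty).** Under Assumption 1, there are $\nu>0$ and a set $H$ with $\pi(H)>0$ such that, for every policy of finite cost, every $\beta$ and every $t\ge2$,
$$\mathbb E[R_{t-1}+R_t\mid\mathcal F_{t-1}]\ge\nu\,\mathbf 1\{W_{t-1}\in H\}\,\ell(u_t).$$

*Proof.* Since $\operatorname{ess\,inf}D<r<\mu$, the density is bounded below near $r$. Note also that $u_t$ is $\mathcal F_{t-1}$-measurable.

**Case 1: Lost sales.** Take $H=\{0\}$, and suppose $W_{t-1}=0$. Then $B_{t-1}\ge hy_{t-1}$.

- If $r<D_t<q_t$, then $W_t=0$ and $B_t\ge hy_t\ge h(q_t-D_t)$.
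- If $q_t<D_t<r$, then $W_t>0$, so $m_\beta(W_t)\ge h$. Also $e_t\ge D_t-q_t-y_{t-1}$.

Thus $R_{t-1}+R_t\ge h|q_t-D_t|$ whenever $D_t$ lies strictly between $r$ and $q_t$. Integrating over $D_t$ gives the claim.

**Case 2: Dual sourcing.** Here $G''$ is $h+b$ times the density of $\hat D$. It is locally bounded below by a positive constant on the interior $I$ of the support of $\hat D$. Since $G'(s)\le0<h$, we have $s<\sup I$. Choose $z>2\delta>0$ with $[s+z-2\delta,\,s+z+2\delta]\subset I$.

There is $\nu_1>0$ such that $|W_j-z|\le\delta$ implies
$$B_j\ge\nu_1\ell(\Delta_j),\qquad m_\beta(W_j)\ge a(z-\delta)-a(z-2\delta)\ge\nu_1 .$$
Take $H=[z-\delta/2,z+\delta/2]$. The chain reaches $H$ from $0$ by small positive steps, so $\pi(H)>0$.

Suppose $W_{t-1}\in H$. With a fixed positive conditional probability, $|D_t-r|\le\delta/2$. Then $|W_t-z|\le\delta$ and $e_t^*=0$. By (8), one of $|\Delta_{t-1}|$, $|\Delta_t|$, $e_t$ is at least $|u_t|/3$. Hence $R_{t-1}+R_t\ge\nu_1\ell(u_t)/9$ on this event. ∎

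**Proposition 1 (No Policy Gains More).** Let Assumption 1 hold. Let $\omega_n$ be positive, continuous, increasing, unbounded functions on $[0,\infty)$ such that
$$|g_n(x)|\le\omega_n(x),\qquad |P^{n-1}(x,H)-\pi(H)|\le\omega_n(x).$$
Suppose there are points $x_n$ with $\omega_n(x_n)\to0$ and $g_n(x_n)>0$ for large $n$. Then $\mathrm{Gap}_n\le K\,\pi(\omega_n^2)$ for large $n$.

*Proof.* Consider a policy with $J<\infty$. Sum Lemma 6 over $t$ and condition on $\mathcal F_{t-n}$. With Lemma 5 this gives
$$J-C^*\ge\limsup_{\beta\uparrow1}\langle\Phi_\beta(W_{t-n},u_t)\rangle,\qquad \Phi_\beta(x,u)=g_{n,\beta}(x)u+\frac\nu2P^{n-1}(x,H)\ell(u).$$
Put $\nu'=\nu\pi(H)/4$ and $\delta=\min\{\pi(H),\nu'\}/2$. Fix $n$ with $\omega_n(x_n)\le\delta$ and $g_n(x_n)>0$. We bound $\Phi_\beta$ for all $u\ge-r$ and all $\beta$ close enough to $1$.

*States with $\omega_n(x)\le\delta$.* These form a compact interval. On it $g_{n,\beta}\to g_n$ uniformly, because $g_n-g_{n,\beta}$ is nonnegative and nondecreasing. So $|g_{n,\beta}|\le2\omega_n\le\nu'$ there, while the coefficient of $\ell(u)$ is at least $\nu'$. For $|u|\ge1$ we get $\Phi_\beta\ge0$. For $|u|\le1$, minimizing a quadratic gives $\Phi_\beta\ge-\omega_n(x)^2/\nu'$.

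*States with $\omega_n(x)>\delta$.* Here $x>x_n$, so $0<g_{n,\beta}(x_n)\le g_{n,\beta}(x)\le\omega_n(x)$. Hence $\Phi_\beta\ge-r\omega_n(x)\ge-r\omega_n(x)^2/\delta$.

In both cases $\Phi_\beta\ge-K\omega_n^2$. Since $W_{t-n}$ has law $\pi$, the claim follows. ∎

**Proposition 2 (Gain of a Threshold Policy).** Let Assumption 1 hold. Suppose that $x\ge0$ and $\bar g\in(0,1]$ satisfy $\int_{(x,\infty)}g_n\,d\pi\ge\bar g\,\pi(x,\infty)$. Then
$$\mathrm{Gap}_n\ge\frac{\bar g^2\,\pi(x,\infty)}{K(1+x)^3}.$$

*Proof.* For $0<\varepsilon\le\min\{r,1\}$, consider the rule
$$\chi_t=\mathbf 1\{W_{t-n}>x\},\qquad q_t=r-\varepsilon\chi_t,\qquad y_t=\max\{s,\,y_{t-1}+q_t-D_t\}.$$
In LS it satisfies the constraint on $e_t$. We analyze its stationary version,
$$y_t-s=\max_{k\ge0}\sum_{i=t-k+1}^t(q_i-D_i)\in[0,W_t].$$

To implement the rule from a given initial state, use the chain $W^0$, computed from the real demands, in place of $W$. The orders, and then the positions, agree with the stationary ones after a finite random time. For $t\ge2$ the stage costs are dominated by a constant times $1+W_t+D_t$. By uniform integrability the two versions have the same long-run cost.

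Let $N_t=\sum_{j=0}^{A_{t-1}}\chi_{t-j}$, which is $\mathcal F_{t-1}$-measurable. Compare the two positions before reflection,
$$Z_t=W_{t-1}+r-D_t,\qquad Z_t'=y_{t-1}-s+q_t-D_t .$$
Taking $k=A_{t-1}$ in the formula for $y_{t-1}-s$ shows that $0\le Z_t-Z_t'\le\varepsilon N_t$. Hence $|\Delta_t|\le\varepsilon N_t$. In DS, $G''$ is bounded, so $B_t\le K\varepsilon^2N_t^2$. In LS, $B_t=0$.

The product $m(W_t)e_t$ vanishes unless $Z_t'<0<Z_t$. In that case $e_t\le\varepsilon N_t$ and $0<Z_t\le\varepsilon N_t$, so $m(W_t)\le K(1+N_t)$. The density of $D$ is bounded, so this case has conditional probability at most $K\varepsilon N_t$. Since $N_t$ is an integer, we obtain $\mathbb ER_t\le K\varepsilon^2\mathbb EN_t^3$ for every $\beta$.

By Minkowski's inequality and (1),
$$(\mathbb EN_t^3)^{1/3}\le\sum_{j\ge0}\min\Big\{\pi(x,\infty),\frac{\gamma^j}{1-\gamma}\Big\}^{1/3}\le K(1+x)\,\pi(x,\infty)^{1/3}.$$
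For the last step, split the sum at the first $j$ with $\gamma^j\le\pi(x,\infty)$. This index is at most $K(1+x)$ by (3).

Letting $\beta\uparrow1$ in Lemma 5 now gives
$$C^*-J\ge\pi(x,\infty)\big(\varepsilon\bar g-K\varepsilon^2(1+x)^3\big).$$
We may assume $K\ge\max\{1,1/r\}$. Take $\varepsilon=\bar g/(2K(1+x)^3)$. ∎

### 4.5 Main Result

A high stock level is rare, but it yields a strong forecast. The two propositions balance these effects at the same exponent.

**Theorem 1 (Exact Rate of the Optimality Gap).** Under Assumption 1, in both LS and DS,
$$\lim_{n\to\infty}\mathrm{Gap}_n^{1/n}=\kappa=\varphi\big(\min\{\theta_0,\theta_1/2\}\big)^2 .$$

*Proof.*

**Part 1: Upper bound.** Fix $0<\theta<\min\{\theta_0,\theta_1/2\}$ and put $\omega_n(x)=Ke^{\theta x}\varphi(\theta)^n$. Apply (4) and (5) to $f=m$ and to $f=\mathbf 1_H$. For $K$ large enough, the two inequalities required in Proposition 1 hold.

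The points $x_n$ of Lemma 4 satisfy $g_n(x_n)>0$ for large $n$, and $\omega_n(x_n)=\lambda^ne^{o(n)}\to0$. Since $2\theta<\theta_1$, (3) gives $\pi(\omega_n^2)\le K\varphi(\theta)^{2n}$. Hence $\limsup\mathrm{Gap}_n^{1/n}\le\varphi(\theta)^2$. Let $\theta$ increase to $\min\{\theta_0,\theta_1/2\}$.

**Part 2: Lower bound.** Fix $0<\theta<\theta_0$, and take $\alpha,\lambda,x_n$ from Lemma 4. Since $g_n$ is nondecreasing, Proposition 2 applies for large $n$ with $x=x_n$ and $\bar g=\min\{1,g_n(x_n)\}$. By (3),
$$\liminf_{n\to\infty}\mathrm{Gap}_n^{1/n}\ge\lambda^2e^{-\theta_1\alpha}=\varphi(\theta)^2e^{(2\theta-\theta_1)\alpha}.$$
If $\theta_1/2<\theta_0$, take $\theta=\theta_1/2$, and the right side equals $\kappa$. Otherwise let $\theta\uparrow\theta_0$. Then $\alpha\to0$, and the right side tends to $\gamma^2=\kappa$. ∎

**Corollary 1 (Failure of the Conjectured Rate).** Under Assumption 1, $\gamma^2\le\kappa<\gamma$ for all cost parameters.

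*Proof.* The first inequality holds because $\varphi\ge\gamma$. If $\theta_0\le\theta_1/2$, then $\kappa=\gamma^2<\gamma$. Otherwise, convexity, $\psi(0)=0$ and $\theta_1>\theta_0$ give
$$2\psi(\theta_1/2)\le\frac{\theta_1}{\theta_0}\psi(\theta_0)<\psi(\theta_0).\qquad∎$$

**Remarks.**

- **Relative gap.** The optimal cost tends to $C^*>0$, and $n-L$ is constant. So the relative gap, as a function of $L$, has the same rate $\kappa$.
- **Two order sizes suffice.** The threshold policies of Proposition 2 improve on constant orders by an amount with the same exponent as the improvement of an optimal policy.

### 4.6 Exact Order

**Theorem 2 (Exact Order of the Gap).** Let Assumption 1 hold, and suppose $\theta_0<\theta_1/2$. In both models, for all large $n$,
$$\nu\,n^{-3}\gamma^{2n}\le\mathrm{Gap}_n\le K\,n^{-3}\gamma^{2n}.$$

*Proof.* Let $\tilde\Pr$ be the law tilted by $\theta_0$. Under it the increments are centered, have finite variance, and have a density. We use two standard estimates for such walks. For $x,z\ge0$ and $k\ge1$,
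$$\tilde\Pr\big(\tau_x>k,\ x+X_k\in[z,z+1]\big)\le K(1+x)(1+z)k^{-3/2}$$
(see Aïdékon and Shi, 2014, Section 2). For large $k$, $\tilde\Pr(-1\le X_k\le0)\ge\nu k^{-1/2}$ (Stone, 1965).

**Part 1: Upper bound.** Undoing the tilt and summing the first estimate over integers $z\ge0$ gives
$$v_k(x)=\gamma^ke^{\theta_0x}\,\tilde{\mathbb E}\big[(1+x+X_k)e^{-\theta_0(x+X_k)};\tau_x>k\big]\le K(1+x)e^{\theta_0x}k^{-3/2}\gamma^k .$$
By (5), we may take $\omega_n(x)=K(1+x)e^{\theta_0x}n^{-3/2}\gamma^n$ in Proposition 1. Take $x_n$ from Lemma 4, with $\theta$ so close to $\theta_0$ that $\gamma e^{\theta_0\alpha}<1$. Then $\omega_n(x_n)\to0$. Since $2\theta_0<\theta_1$, (3) gives $\pi(\omega_n^2)\le Kn^{-3}\gamma^{2n}$.

**Part 2: Lower bound.** The second estimate gives $\Pr(-1\le X_n\le0)\ge\nu n^{-1/2}\gamma^n$. By (7), $g_n(x)-g_n(0)$ is at least a positive constant times $n^{-3/2}\gamma^n$ for all $x\ge x_0+1$. Since $\pi g_n=0$,
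$$\int_{(0,\infty)}g_n\,d\pi=-\pi\{0\}\,g_n(0)=\pi\{0\}\int\big(g_n-g_n(0)\big)\,d\pi .$$
This is therefore also at least a positive constant times $n^{-3/2}\gamma^n$. Apply Proposition 2 with $x=0$. ∎

**Corollary 2 (Gamma Demand).** For gamma demand with shape at least one, the gap is $\Theta(L^{-3}\gamma^{2L})$ in both models and for all costs.

*Proof.* With shape $p$ and scale $\sigma$, the function $\psi'(\theta)=r-p\sigma/(1+\sigma\theta)$ is strictly concave. Its average over $[0,\theta_1]$ is zero. Hence $\psi'(\theta_1/2)>0$, which means $\theta_0<\theta_1/2$. ∎

For LS with exponential demand of mean one, $\mathbb EW_0=r^2/(2(1-r))$. This gives $r=1-\sqrt{h/(h+2c)}$ and $\gamma=re^{1-r}$. At $h=1$ and $c=4$, the conjectured rate is about $0.930$ and the true rate is about $0.866$.

The other regime also occurs. Take a bounded regular demand with negative skewness, so that $\psi'''(0)>0$. As $c\to\infty$, we have $r\to\mu$ and $\theta_1\to0$. For large $c$, the function $\psi'$ is then strictly convex on $[0,\theta_1]$, so $\theta_1/2<\theta_0$ and $\kappa>\gamma^2$.

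## 5 An Explicit Guarantee for Arbitrary Demand

Demand is often discrete in applications, and Assumption 1 then fails. The cost identity still yields an exponential bound if we discard the penalty.

**Theorem 3 (Exponential Optimality of Tailored Base-Surge Policies).** Consider DS with any non-constant demand of finite mean and any $L_0\ge0$. There is a minimizer $(s,r)$ of $C$ such that, with $\gamma=\inf_{\theta\ge0}\mathbb Ee^{\theta(r-D)}<1$, for every $n=L-L_0\ge1$,
$$\mathrm{Gap}_n\le\frac{\mu(h+b)}{(1-\gamma)^2}\,\gamma^{\,n+1}.$$

*Proof.*

**Part 1: Demand with a density.** The function $g_{n,\beta}$ is nondecreasing, and $g_{n,\beta}(0)\le\pi g_{n,\beta}\le0$. Since $q_t\ge0$,
$$\langle g_{n,\beta}(W_{t-n})u_t\rangle=\langle g_{n,\beta}(W_{t-n})q_t\rangle-r\,\pi g_{n,\beta}\ge g_{n,\beta}(0)\langle q_t\rangle .$$
Lemma 5 and $R_t\ge0$ give $\mathrm{Gap}_n\le-\mu g_n(0)$.

We have $g_k-g_{k+1}=P^ka$ and $g_k(0)\to0$. Since $\pi a=0$,
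$$-g_n(0)=\sum_{k\ge n}\big(\pi a-P^ka(0)\big).$$
Restrict the maximum defining $W_0$ to sums of at most $k$ terms. The result has the law of $W_k^0$, and it equals $W_0$ unless $A_0>k$. As $-b\le a\le h$, inequality (1) bounds the $k$-th term by $(h+b)\gamma^{k+1}/(1-\gamma)$. Summing over $k$ proves the claim.

**Part 2: General demand.** Put $D_t^\varepsilon=D_t+\varepsilon U_t$, where the $U_t$ are uniform on $[0,1]$ and independent of everything else. Add $U_t$ to the filtration at time $t$. We mark the quantities of this new model by $\varepsilon$.

Given a policy for $D$, add $\varepsilon U_t$ to its express order $e_t$. This gives a policy for $D^\varepsilon$ with the same positions. Since $\sup|G_\varepsilon-G|=O(\varepsilon)$, its cost is at most $J+O(\varepsilon)$. By Part 1,
$$J+O(\varepsilon)\ge C_\varepsilon^*-\frac{(\mu+\varepsilon/2)(h+b)}{(1-\gamma_\varepsilon)^2}\,\gamma_\varepsilon^{\,n+1}. \tag{9}$$

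The new reference chain at rate $r$ lies between the old chains at rates $r-\varepsilon$ and $r$. Hence $C_\varepsilon\to C$ locally uniformly on $\mathbb R\times[0,\mu)$. By the same comparison and (6), the minimizers of $C_\varepsilon$ stay in a compact subset of this domain for small $\varepsilon$.

Along a subsequence they converge to a minimizer $(s,r)$ of $C$, and $C_\varepsilon^*\to C^*$. Along it, $\varphi_\varepsilon(\theta)\to\varphi(\theta)$ for each $\theta\ge0$, so $\limsup\gamma_\varepsilon\le\gamma$. Passing to the limit in (9) completes the proof. ∎

## 6 Discussion

The cost identity explains why the conjectured rate is too pessimistic. Averaged over the stationary stock level, the forecast has size at most of order $\gamma^n$. Allowing the controller to act on it without penalty gives a bound of that order, as in Theorem 3. In the actual system, a weak forecast justifies only a proportionally small deviation, so the forecast is squared. When $\theta_1/2<\theta_0$, the exponent is set by rare stock levels proportional to the lead time, and the rate lies strictly between $\gamma^2$ and $\gamma$.

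Two questions remain. We have not determined the exact rate outside Assumption 1. For demand with atoms, the penalty can be piecewise linear, and the rate may differ from $\kappa$. Also, when $\theta_0\ge\theta_1/2$, we obtain the exponent but not the subexponential factor.

## 7 Conclusion

Reading a lead time as an observation delay reduces the comparison between constant and optimal orders to a forecasting problem for a reflected random walk. For regular demand, this gives the exact exponential rate of the optimality gap in the lost-sales and dual-sourcing models, and disproves the rate conjectured for lost sales. It also shows that tailored base-surge policies approach optimality exponentially fast for every non-constant demand with a finite mean.

## References

- E. Aïdékon and Z. Shi. The Seneta–Heyde scaling for the branching random walk. *Annals of Probability*, 2014.
- G. Allon and J. A. Van Mieghem. Global dual sourcing: Tailored base-surge allocation to near- and offshore production. *Management Science*, 2010.
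- D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma and M. S. Squillante. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research*, 2016.
- G. Janakiraman, S. Seshadri and A. Sheopuri. Analysis of tailored base-surge policies in dual sourcing inventory systems. *Management Science*, 2015.
- S. Karlin and H. Scarf. Inventory models of the Arrow–Harris–Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- K. V. Katsikopoulos and S. E. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 2003.
- R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.
- R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $\mathcal L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 1976.
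- A. Sheopuri, G. Janakiraman and S. Seshadri. New policies for the stochastic inventory control problem with two supply sources. *Operations Research*, 2010.
- J. Sintes, A. Bušić and J. Zhu. Structural equivalence and learning dynamics in delayed cooperative multi-agent reinforcement learning. arXiv:2605.04345, 2026.
- C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 1965.
- L. Xin and D. A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 2016.
- L. Xin and D. A. Goldberg. Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems. *Management Science*, 2018.
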